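# Exact asymptotics of the quantum security bound via smoothing of Rényi entropy of order 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information leaked after universal$_2$ hashing is bounded by smoothing the conditional Rényi entropy of order 2 over sub-states in the trace norm. We determine the asymptotics of this bound, fully optimized, for finite-dimensional i.i.d. sources. When the conditional entropy variance $V$ is positive, the bound has a second order limit, given by the distance from a quantum Gaussian state to the sub-states supported on a half-space. This limit is a Gaussian tail if and only if the joint state commutes with the marginal state of the eavesdropper. Otherwise it exceeds the optimal leakage at every second order rate, and its tail is governed by an explicit variance larger than $V$. The same limit theorem gives the second order expansions of the smooth min entropy and the smooth max-relative entropy under the trace distance. We also obtain the exact exponential decreasing rate of the bound, in terms of the $\alpha$-$z$ conditional entropy with $z=3\alpha/2-1$.

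## I. Introduction

### A. Overview

Suppose that Alice hashes a random number $A$ to a key with $\mathsf M$ values, while Eve holds a correlated quantum system $E$. Following Renner [2], one can bound the leaked information by replacing the true state with a nearby sub-state and evaluating its Rényi entropy of order 2. Hayashi [1] wrote $\Delta_{d,2}$ for the best bound of this form. He distinguished this *rigorous smoothing* from an *approximate smoothing*, which uses one convenient sub-state, and derived his exponents from the latter.

Sharper security evaluations were later found by other methods: norm interpolation [3], a refined use of pinching [4], and smoothing over Hermitian matrices that need not be positive [5]. They do not tell us the value of $\Delta_{d,2}$ itself. We therefore ask what the rigorous smoothing achieves. In particular, would a better sub-state reach the optimal performance, or does every sub-state lose something?

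### B. Main results

We answer this question for finite-dimensional i.i.d. sources, in both formalisms discussed in [1].

For the second order formalism, assume that the conditional entropy variance $V$ is positive and that $\log\mathsf M=nH(A|E)-\sqrt n\,x$. Let $Q$ be the upper tail of the standard normal distribution. The optimal leakage tends to $2Q(x/\sqrt V)$ [4], [5]. We show that $\Delta_{d,2}$ tends to $2F_1(x)$, where $F_1$ is given by a convex minimization on finitely many oscillators (Theorem 1 and Corollary 3).

If $\rho_{A,E}$ commutes with $\rho_E$, then $F_1(x)=Q(x/\sqrt V)$. Otherwise, Theorem 2 gives

$$F_1(x)>Q(x/\sqrt V)\ \text{ for all }x,\qquad F_1(x)\asymp x^{-1/2}e^{-x^2/(2W)}\ \text{ as }x\to\infty,$$

with an explicit constant $W\in(V,2V]$. Thus, in the noncommuting case, every choice of sub-state loses a key length of order $\sqrt n$.

For the exponent formalism, we obtain the exact exponent of $\Delta_{d,2}$ at every rate (Theorem 6). Section VI evaluates the results for Pauli channels and corrects a tightness statement in [1].

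### C. Relation with existing analyses

Under the purified distance, smooth entropies have Gaussian second order expansions [7], [8], and the exponent for smoothing the max-relative entropy is known [9]. Under the trace distance, the one-shot bounds of Regula, Lami and Datta [10], combined with [7], place the limiting smoothing error between $Q(x/\sqrt V)$ and its square root. To our knowledge, neither the existence nor the value of the limit was known for general states.

Regula and Tomamichel [5] argued that the positivity of the smoothed matrix is an obstacle to tight bounds. Our results give the exact asymptotics of the bound that retains it. Non-Gaussian second order behavior has been found in different problems, namely partial smoothing [11] and the conversion of dichotomies with commuting targets [12].

Our Gaussian model is that of the quantum central limit theorem [13] and of local asymptotic normality [14]. To control the trace norm for states of arbitrary rank and degeneracy, we combine the standard embedding of a symmetric subspace into a Fock space (see, e.g., [15]) with Araki's commutant theorem [16]. The converse for the exponent uses the perturbation argument of Davis and Kahan [17].

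### D. Organization

Section II defines the bounds and the Gaussian model. Section III states the second order results and proves the limit theorem, and Section IV analyzes the limit law. Section V treats the exponent, and Section VI treats Pauli channels. Two technical lemmas are proved in the appendices.

## II. Preparation

### A. Information quantities and security bounds

A *sub-state* is a matrix $\rho'\ge0$ with $\operatorname{Tr}\rho'\le1$. Logarithms are natural, $\|\cdot\|_q$ is the Schatten norm, and $\|\cdot\|$ is the operator norm. For $\tau>0$, put

$$C_2(\rho'\|\tau):=\|\tau^{-1/4}\rho'\tau^{-1/4}\|_2^2,\qquad C_\infty(\rho'\|\tau):=\|\tau^{-1/2}\rho'\tau^{-1/2}\|.$$

Every sub-state satisfies $C_2\le C_\infty$. For $\tau=I_A\otimes\sigma_E$, these quantities are $e^{-\overline H_2}$ and $e^{-H_{\min}}$ in the notation of [1].

For a state $\rho_{A,E}$, we always take $\mathcal H_E$ to be the support of $\rho_E$. Define

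$$\Delta_{d,2}(\mathsf M|\rho_{A,E}):=\inf_{\sigma_E,\rho'}\Big\{2\|\rho_{A,E}-\rho'\|_1+\sqrt{\mathsf M\,C_2(\rho'\|I_A\otimes\sigma_E)}\Big\},$$

where $\sigma_E$ runs over invertible states and $\rho'$ over sub-states. Define $\Delta_{d,\min}$ in the same way with $C_\infty$. The smooth entropies $\overline H_2^{\epsilon}$ and $H_{\min}^{\epsilon}$ maximize $\overline H_2$ and $H_{\min}$ over sub-states with $\|\rho_{A,E}-\rho'\|_1\le\epsilon$.

When $A$ is classical, $\rho'$ can be taken classical on $A$, because dephasing increases neither term. In this case $\Delta_{d,2}$ bounds the average of the $L_1$ distinguishability criterion

$$d_1':=\|\rho_{f(A),E}-\rho_{\rm mix}\otimes\rho_E\|_1$$

over any universal$_2$ ensemble of hash functions $f$, where $\rho_{\rm mix}$ is the uniform key. For $\varepsilon$-almost dual universal$_2$ ensembles, $\mathsf M$ is replaced by $\varepsilon\mathsf M$ [1, Section IV].

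To treat two conventions for the distance together, for $w\in\{0,1\}$ and Hermitian $\Gamma$ we write

$$\delta_w(\Gamma):=\operatorname{Tr}\Gamma_++w\operatorname{Tr}\Gamma_-=\sup_{-w\le Y\le1}\operatorname{Tr}Y\Gamma .$$

Thus $\delta_1$ is the trace norm, and $\delta_0(\rho-\rho')$ is the generalized trace distance between a state and a sub-state. The last expression also defines $\delta_w$ for Hermitian functionals.

### B. Gaussian model

Let $\rho=\sum_jp_j|j\rangle\langle j|$ be a state on $\mathcal H$, where the sum includes zero eigenvalues, and let $\sigma>0$. With $\log\rho$ set to zero on $\ker\rho$, put

$$D:=\operatorname{Tr}\rho(\log\rho-\log\sigma),\qquad L:=\log\rho-\log\sigma-D,\qquad V:=\operatorname{Tr}\rho L^2.$$

Let $J$ be the set of pairs $m=(j,k)$ with $p_j>p_k$, and define

$$V_m:=(p_j+p_k)|\langle j|L|k\rangle|^2,\qquad \kappa_m:=\frac{p_j-p_k}{p_j+p_k},\qquad V_0:=\sum_{j,k:\,p_j=p_k}p_j|\langle j|L|k\rangle|^2.$$

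Then $V=V_0+\sum_{m\in J}V_m$. The matrices $\rho$ and $\sigma$ commute if and only if $V_m=0$ for all $m\in J$. We also define

$$W:=V+\sum_{m\in J}\kappa_m^2V_m .$$

For $0<\kappa\le1$, let $\Phi_\kappa$ be the state on $L^2(\mathbb R)$ with integral kernel

$$\Phi_\kappa(u,u')=\frac1{\sqrt{2\pi}}\exp\Big(-\frac{(u+u')^2}{8}-\frac{(u-u')^2}{8\kappa^2}\Big).\tag{1}$$

It is a thermal state of an oscillator, and it is pure when $\kappa=1$. Its top eigenvector is a Gaussian function, and its square root again has a Gaussian kernel.

The model consists of a classical variable $u_0$ with the standard normal law $\gamma$, and the state $\Phi:=\bigotimes_{m\in J}\Phi_{\kappa_m}$ on $L^2(\mathbb R^J)$. Its operators are measurable families $X=(X_{u_0})$, with trace $\operatorname{tr}X:=\int\operatorname{Tr}X_{u_0}\,\gamma(du_0)$. The observable

$$\ell:=\sqrt{V_0}\,u_0+\sum_{m\in J}\sqrt{V_m}\,u_m$$

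is normal with mean zero and variance $V$. Let $\Pi_x$ be multiplication by the indicator of $\{\ell\le x\}$. We define

$$F_w(x):=\inf_{\Theta\in\mathcal C_x}\delta_w(\Phi-\Theta),\qquad \mathcal C_x:=\{\Theta\ge0:\ \operatorname{tr}\Theta\le1,\ \Theta=\Pi_x\Theta\Pi_x\}.\tag{2}$$

An independent variable or oscillator that does not occur in $\ell$ can be added or removed without changing $F_w$. Indeed, tensoring with a state and taking a partial trace both preserve the constraints and do not increase $\delta_w$.

## III. Secret key generation: Second order formalism

### A. Limit theorem

We consider two choices of the set $\mathcal S_n$ of reference matrices.

- **Fixed reference:** $\mathcal S_n=\{\sigma^{\otimes n}\}$.
- **Optimized reference:** $\rho=\rho_{A,E}$, $\sigma=I_A\otimes\rho_E$, and $\mathcal S_n$ consists of all $I\otimes\sigma_{E^n}$ with an invertible state $\sigma_{E^n}$. Here $D=-H(A|E)$.

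**Theorem 1.** *Assume $V>0$. Fix either choice of $\mathcal S_n$, an order $\beta\in\{2,\infty\}$, and $w\in\{0,1\}$. Let $\epsilon_n(\lambda)$ be the infimum of $\delta_w(\rho^{\otimes n}-\rho')$ over sub-states satisfying $C_\beta(\rho'\|\tau)\le\lambda$ for some $\tau\in\mathcal S_n$. If $\log\lambda_n=nD+\sqrt n\,x+o(\sqrt n)$, then*

$$\lim_{n\to\infty}\epsilon_n(\lambda_n)=F_w(x).$$

**Theorem 2.** *Assume $V>0$. The function $F_w$ is continuous and nonincreasing, with $F_w(-\infty)=1$ and $F_w(\infty)=0$. It is strictly decreasing wherever it is less than $1$.*

*If $[\rho,\sigma]=0$, then $F_w(x)=Q(x/\sqrt V)$. Otherwise $F_w(x)>Q(x/\sqrt V)$ for every $x$, and there are $c,c'>0$, depending on $\rho$ and $\sigma$, such that*

$$c\,x^{-1/2}e^{-x^2/(2W)}\le F_w(x)\le c'x^{-1/2}e^{-x^2/(2W)}\qquad(x\ge1).\tag{3}$$

A normal tail has the prefactor $x^{-1}$. Hence, in the noncommuting case, $F_w$ is not the tail of any normal distribution.

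**Corollary 3.** *Let $F_1$ be defined by $(\rho_{A,E},I_A\otimes\rho_E)$, and assume $V>0$. If $\log\mathsf M_n=nH(A|E)-\sqrt n\,x+o(\sqrt n)$, then*

$$\lim_{n\to\infty}\Delta_{d,2}(\mathsf M_n|\rho_{A,E}^{\otimes n})=\lim_{n\to\infty}\Delta_{d,\min}(\mathsf M_n|\rho_{A,E}^{\otimes n})=2F_1(x).$$

*For $0<\epsilon<1$, both $\overline H_2^\epsilon$ and $H_{\min}^\epsilon$ of $\rho_{A,E}^{\otimes n}$ equal $nH(A|E)-\sqrt nF_1^{-1}(\epsilon)+o(\sqrt n)$, whether the reference is $\rho_E^{\otimes n}$ or is optimized.*

*Proof.* Take $w=1$ and the optimized reference. With $\beta=\infty$, we have

$$\Delta_{d,2}\le\Delta_{d,\min}\le2\epsilon_n\big(1/(n\mathsf M_n)\big)+n^{-1/2}.$$

With $\beta=2$, we have $\Delta_{d,2}\ge2\epsilon_n(4/\mathsf M_n)$, because $\epsilon_n\le1$ and $C_2>4/\mathsf M_n$ makes the second term of $\Delta_{d,2}$ exceed $2$. Theorem 1 gives the limits. The expansions follow by inversion, which Theorem 2 permits. ∎

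In the same way, for states $\rho$ and $\sigma>0$ with $V>0$, the max-relative entropy smoothed in the generalized trace distance satisfies

$$D_{\max}^\epsilon(\rho^{\otimes n}\|\sigma^{\otimes n})=nD+\sqrt n\,F_0^{-1}(\epsilon)+o(\sqrt n).$$

Restricting the smoothing to normalized states changes the left side by at most $\log\frac1{1-\epsilon}$ [10, Section IV].

### B. Representation on a Fock space

Let $P_0$ be the projection onto $\ker\rho$. Let $\mathcal K$ be the Hilbert–Schmidt space of matrices $\xi$ on $\mathcal H$ with $\xi P_0=0$. It contains the unit vector $\psi:=\sqrt\rho$. Matrices on $\mathcal H$ act on $\mathcal K$ from the left, and matrices on $\operatorname{supp}\rho$ act from the right. Unless stated otherwise, we use the left action. A vector $\xi\in\mathcal K^{\otimes n}$ is a matrix on $\mathcal H^{\otimes n}$, and $\langle\xi,X\xi\rangle=\operatorname{Tr}X\xi\xi^\dagger$.

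Let $\mathcal F$ be the symmetric Fock space over $\mathfrak h:=\psi^\perp$, with vacuum state $\omega$ and fields $\phi(v)=a(v)+a^\dagger(v)$. For $k\le n$, we identify a $k$-particle vector $\zeta$ with

$$\binom nk^{-1/2}\sum_{I\subset\{1,\dots,n\},\,|I|=k}\zeta_I\otimes\psi^{\otimes I^c}.$$

The symmetric subspace of $\mathcal K^{\otimes n}$ thereby becomes the subspace of $\mathcal F$ with at most $n$ particles, and $\psi^{\otimes n}$ becomes the vacuum. Permutation invariant operators act on this subspace, and we extend them by zero to $\mathcal F$.

For a Hermitian operator $X$ on $\mathcal K$, let $X_k$ denote its action on the $k$th factor, and put

$$X^{(n)}:=\frac1{\sqrt n}\sum_{k=1}^n\big(X_k-\langle\psi,X\psi\rangle\big),\qquad v_X:=X\psi-\langle\psi,X\psi\rangle\psi .$$

Let $\mathcal M$ be the von Neumann algebra generated by the $e^{i\phi(v_X)}$ with $X$ acting from the left. With $\hat\rho_n:=\rho+P_0/n$, define

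$$\mathsf R_n:=\frac{\log\hat\rho_n^{\otimes n}-n\operatorname{Tr}\rho\log\rho}{\sqrt n},\quad \mathsf S_n:=(\log\sigma)^{(n)},\quad \mathsf R:=\phi(v_{\log\rho}),\quad \mathsf S:=\phi(v_{\log\sigma}).$$

The fields $\mathsf R$ and $\mathsf S$ commute strongly, since $\operatorname{Tr}\rho[\log\rho,\log\sigma]=0$.

**Lemma 4.**

*(a) Let $f(t)=e^{it}$ or $f\in C_c(\mathbb R)$. Then $f(X^{(n)})\to f(\phi(v_X))$ strongly. Also $f(\mathsf R_n)\to f(\mathsf R)$ strongly, for both the left and the right action.*

*(b) Every weak limit point of a bounded sequence of permutation invariant matrices on $\mathcal H^{\otimes n}$ belongs to $\mathcal M$.*

*(c) The triple $(\mathcal M,\omega,\mathsf R-\mathsf S)$ is isomorphic to the Gaussian model with the observable $\ell$, up to independent classical variables that do not occur in $\ell$.*

Lemma 4 is shown in Appendix A. By (c), we may regard $\mathcal C_x$ as the set of normal positive functionals $\theta$ on $\mathcal M$ with $\theta(1)\le1$ and $\theta(\{\mathsf R-\mathsf S>x\})=0$.

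### C. Proof of Theorem 1: Converse part

Since $C_2\le C_\infty$, it suffices to treat $\beta=2$. Take sub-states $\rho_n'$ and $\tau_n\in\mathcal S_n$ with $C_2(\rho'_n\|\tau_n)\le\lambda_n$. Choose a free ultrafilter $\mathcal U$ along which $\delta_w(\rho^{\otimes n}-\rho'_n)$ tends to its lower limit $\delta$. We construct $\theta\in\mathcal C_x$ with $\delta_w(\omega-\theta)\le\delta$.

Let $\mathcal A$ be the unital C\*-algebra of bounded sequences $X=(X_n)$ of permutation invariant matrices such that $X_n$ and $X_n^\dagger$ converge strongly on $\mathcal F$. The limit $\pi(X)$ defines a representation of $\mathcal A$, and $\pi(\mathcal A)''=\mathcal M$ by Lemma 4(a) and (b). The positive functional $\varphi(X):=\lim_{\mathcal U}\operatorname{Tr}\rho'_nX_n$ satisfies

$$\omega(\pi(X))-\varphi(X)\le\delta\qquad\text{for } -w\le X\le1.\tag{4}$$

The representation $\pi$ extends to a normal surjection $\mathcal A^{**}\to\mathcal M$, which restricts to an isomorphism $Z\mathcal A^{**}\to\mathcal M$ for a central projection $Z$ [18, Section III.2]. Let $\iota$ be the inverse of this isomorphism, and put $\theta:=\varphi\circ\iota$. This functional is normal and positive, $\theta(1)\le1$, and $\theta\circ\pi\le\varphi$.

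If $Y\in\mathcal M$ and $-w\le Y\le1$, then $-w\le\iota(Y)\le1$. By Kaplansky's density theorem, $\iota(Y)$ is a weak\* limit of elements to which (4) applies. Hence $\omega(Y)-\theta(Y)\le\delta$, that is, $\delta_w(\omega-\theta)\le\delta$.

It remains to locate the support of $\theta$. Take $a-b>x$ and compactly supported continuous functions $f,g:\mathbb R\to[0,1]$, supported in $[a,\infty)$ and $(-\infty,b]$, respectively. Put $T_n:=g(\mathsf S_n)f(\mathsf R_n)g(\mathsf S_n)$. We have

$$f(\mathsf R_n)\le e^{-n\operatorname{Tr}\rho\log\rho-\sqrt n\,a}\,\hat\rho_n^{\otimes n},\qquad g(\mathsf S_n)\sigma^{\otimes n}g(\mathsf S_n)\le e^{n\operatorname{Tr}\rho\log\sigma+\sqrt n\,b}.$$

For the fixed reference, $\operatorname{Tr}\hat\rho_n^{\otimes n}$ is bounded. For the optimized reference, $g(\mathsf S_n)$ acts only on $E^n$, and $\operatorname{Tr}_A\hat\rho_n\le(1+O(1/n))\rho_E$ because $\rho_E>0$. In both cases,

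$$\operatorname{Tr}\tau_nT_n=O\big(e^{-nD-\sqrt n(a-b)}\big).$$

Since $0\le T_n\le1$, the Schwarz inequality gives

$$(\operatorname{Tr}\rho'_nT_n)^2\le C_2(\rho'_n\|\tau_n)\operatorname{Tr}T_n\tau_n^{1/2}T_n\tau_n^{1/2}\le\lambda_n\operatorname{Tr}\tau_nT_n\to0.$$

Thus $\theta(f(\mathsf R)g(\mathsf S)^2)=0$. Countably many sets $\{(r,s):f(r)g(s)>0\}$ of this kind cover $\{r-s>x\}$. Since $\theta$ is normal, $\theta\in\mathcal C_x$. Therefore $\delta\ge F_w(x)$.

### D. Proof of Theorem 1: Direct part

It suffices to treat $\beta=\infty$ and $\tau=\sigma^{\otimes n}$. Every $\theta\in\mathcal C_x$ has the form $\sum_k\langle\xi_k,\cdot\,\xi_k\rangle$ with $\xi_k\in\mathcal F$. Since $V>0$, the observable $\ell$ has no eigenvalue. Hence each $\xi_k$ lies in the spectral subspace $\{\mathsf R-\mathsf S<x\}$.

This subspace is the closed span of the vectors

$$g(\mathsf S)f(\mathsf R)\zeta,\tag{5}$$

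where $\zeta$ has finitely many particles and $f,g\in C_c(\mathbb R)$ are supported in $(-\infty,a]$ and $[b,\infty)$, respectively, with $a-b<x$. By the norm continuity of $\delta_w$, we may therefore assume that there are finitely many $\xi_k$, that each is a finite sum of vectors (5), and that $\theta(1)<1$.

Replace each vector (5) by the matrix product $g(\mathsf S_n)\,\zeta\,f(\mathsf R_n)\in\mathcal K^{\otimes n}$. By Lemma 4(a), this gives vectors $\xi_{k,n}\to\xi_k$. Hence

$$\rho'_n:=\sum_k\xi_{k,n}\xi_{k,n}^\dagger$$

is a permutation invariant sub-state for large $n$.

We first check the constraint. Suppose that $\zeta$ has at most $N$ particles, and fix an orthonormal basis of $\mathcal K$ containing $\psi$. Then $\zeta$ is a combination, with bounded coefficients, of $O(n^N)$ product basis vectors, each having at most $N$ factors different from $\psi$. Thus $\|\zeta(\rho^{\otimes n})^{-1/2}\|=O(n^N)$, where the inverse is taken on the support. Consequently,

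$$\begin{aligned}\|(\sigma^{\otimes n})^{-1/2}g(\mathsf S_n)\zeta f(\mathsf R_n)\|&\le O(n^N)\,\|(\sigma^{\otimes n})^{-1/2}g(\mathsf S_n)\|\,\|(\rho^{\otimes n})^{1/2}f(\mathsf R_n)\|\\&\le O(n^N)\,e^{(nD+\sqrt n(a-b))/2}.\end{aligned}$$

There are finitely many terms, each with $a-b<x$. So $C_\infty(\rho'_n\|\sigma^{\otimes n})\le\lambda_n$ for large $n$.

We next evaluate the distance. Choose a permutation invariant $Y_n$ with $-w\le Y_n\le1$ attaining $\delta_w(\rho^{\otimes n}-\rho'_n)$. Pass to a subsequence along which this distance tends to its upper limit and $Y_n$ converges weakly to some $Y$. Along it,

$$\delta_w(\rho^{\otimes n}-\rho'_n)=\omega(Y_n)-\sum_k\langle\xi_{k,n},Y_n\xi_{k,n}\rangle\to\omega(Y)-\theta(Y).$$

Lemma 4(b) gives $Y\in\mathcal M$, so the limit is at most $\delta_w(\omega-\theta)$. Taking the infimum over $\theta$ completes the proof. ∎

## IV. Properties of the limit law

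The strict inequalities in Theorem 2 come from the analyticity of the kernel (1).

**Lemma 5.** *Assume $[\rho,\sigma]\ne0$. Let $x<x'$, $G:=\Pi_{x'}-\Pi_x$, $\Theta\in\mathcal C_x$, and $\Gamma:=\Phi-\Theta$. If $G\Gamma_-=0$, then $\Gamma_+=\Phi$, and hence $\delta_w(\Gamma)\ge1$.*

*Proof.* We argue for almost every fixed $u_0$. Some $V_m$ with $m\in J$ is positive, so the slab $\{x<\ell\le x'\}$ has nonempty interior in $\mathbb R^J$. Functions in the range of $\Phi^{1/2}$ are real analytic. Thus $G$ is injective on this range.

Let $v$ be an eigenvector of $\Gamma$ with a negative eigenvalue. Since $Gv=0$ and $G\Theta=0$, we have $G\Phi v=G\Gamma v=0$, so $\Phi v=0$. Therefore $\Phi$ vanishes on the support of $\Gamma_-$.

The compression of $\Theta$ to the orthogonal complement of that support is then

$$\Theta_1=\Phi-\Gamma_+=\Theta-\Gamma_-.$$

Since $0\le\Theta_1\le\Phi$, the range of $\Theta_1$ lies in that of $\Phi^{1/2}$. Since $G\Theta_1=0$, we obtain $\Theta_1=0$. ∎

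*Proof of Theorem 2.* Monotonicity is clear, and $\Theta=0$ gives $F_w\le1$. For continuity, let $x_k\to x$. By Theorem 1, there is an increasing sequence $n_k$ such that $\epsilon_{n_k}(e^{n_kD+\sqrt{n_k}x_k})$ is within $1/k$ of $F_w(x_k)$. By Theorem 1 again, these values tend to $F_w(x)$.

The infimum in (2) is attained. To see this, take a weak\* cluster point of a minimizing sequence and pass to its normal part as in Section III-C, with $\pi$ the identity representation.

*Comparison with the normal tail.* For a minimizer $\Theta$ and $\Gamma=\Phi-\Theta$,

$$F_w(x)\ge\operatorname{tr}(1-\Pi_x)\Gamma_+=Q(x/\sqrt V)+\operatorname{tr}(1-\Pi_x)\Gamma_-.$$

In particular, $F_w(-\infty)=1$. In the commuting case, $\Pi_x$ depends only on $u_0$, and $\Theta=\Pi_x\Phi$ attains $Q(x/\sqrt V)$.

From now on, assume $[\rho,\sigma]\ne0$. If $F_w(x)=Q(x/\sqrt V)$, then $(1-\Pi_x)\Gamma_-=0$. Lemma 5 gives $F_w(x)\ge1$, a contradiction.

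*Strict monotonicity.* Suppose that $F_w(x)=F_w(x')$ with $x<x'$, and keep the minimizer $\Theta\in\mathcal C_x$. The set $\{-w\le Y\le1\}$ is weak\* compact. By the minimax theorem, it contains a $Y$ with

$$\operatorname{tr}Y(\Phi-\Theta')\ge F_w(x')\qquad\text{for all }\Theta'\in\mathcal C_{x'}.$$

For $\Theta'=\Theta$, the left side is at most $\delta_w(\Gamma)=F_w(x')$, so equality holds. It follows that

$$(1-Y)\Gamma_+=0,\qquad(w+Y)\Gamma_-=0,$$

and that $\Theta$ maximizes $\operatorname{tr}Y\Theta'$ on $\mathcal C_{x'}$.

Differentiating along $e^{itB}\Theta e^{-itB}$, for bounded Hermitian $B=\Pi_{x'}B\Pi_{x'}$, gives $\Pi_{x'}[\Theta,Y]\Pi_{x'}=0$. Multiplying on the right by $G=\Pi_{x'}-\Pi_x$ and using $\Theta G=0$, we obtain $\Theta(1-Y)G=0$. Thus

$$0\le G(1-Y)\Phi(1-Y)G=G(1-Y)\Gamma(1-Y)G=-(1+w)^2G\Gamma_-G.$$

Hence $G\Gamma_-=0$, and Lemma 5 gives $F_w(x)=1$.

*The tail.* Put $N(x):=\|(1-\Pi_x)\Phi\|_1$, with the norm defined by $\operatorname{tr}$. Since $\operatorname{tr}\Gamma\ge0$, we have $\delta_w(\Gamma)\ge\|\Gamma\|_1/2\ge N(x)/2$. Together with the choice $\Theta=\Pi_x\Phi\Pi_x$, this gives

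$$N(x)/2\le F_w(x)\le2N(x).$$

Direct substitution in (1) shows that

$$\Phi_\kappa\big(u+s(1+\kappa^2),\,u'+s(1-\kappa^2)\big)=e^{-su-s^2(1+\kappa^2)/2}\,\Phi_\kappa(u,u').$$

Put $t:=x/W$. Apply this identity to the $m$th oscillator with $s=t\sqrt{V_m}$, and translate $u_0$ by $t\sqrt{V_0}$. Separate translations of $u$ and $u'$ preserve the trace norm, and $\ell$ is shifted by $tW=x$. We obtain

$$N(x)=e^{-x^2/(2W)}\,\|h_t(\ell)\Phi\|_1,\qquad h_t(y):=e^{-ty}\,1_{\{y>0\}}.$$

The Schwarz inequality gives

$$\|h_t(\ell)\Phi\|_1^2\le\operatorname{tr}h_t(\ell)^2\Phi\le\big(2t\sqrt{2\pi V}\big)^{-1}.$$

For the opposite bound, let $\chi$ be the normalized top eigenvector of $\Phi$. Then

$$\|h_t(\ell)\Phi\|_1\ge\|\Phi\|\int_{|u_0|\le1}\|h_t(\ell)\chi\|\,\gamma(du_0).$$

Under $|\chi|^2$, the variable $\sum_{m\in J}\sqrt{V_m}u_m$ is normal with positive variance. So the density of $\ell$ on $[0,1]$ is bounded below, uniformly for $|u_0|\le1$. Hence $\|h_t(\ell)\chi\|^2$ is at least a positive constant times $1/t$ for $x\ge1$. This proves (3), and also $F_w(\infty)=0$. ∎

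## V. Secret key generation: Exponent formalism

The $\alpha$-$z$ conditional entropy [19], [20] is

$$H^{\uparrow}_{\alpha,z}(A|E):=\sup_{\sigma_E}\frac1{1-\alpha}\log\operatorname{Tr}\Big(\rho_{A,E}^{\frac{\alpha}{2z}}\,(I_A\otimes\sigma_E)^{\frac{1-\alpha}{z}}\,\rho_{A,E}^{\frac\alpha{2z}}\Big)^{z}.$$

**Theorem 6.** *For every finite-dimensional state $\rho_{A,E}$, if $\frac1n\log\mathsf M_n\to R$, then*

$$\lim_{n\to\infty}-\frac1n\log\Delta_{d,2}(\mathsf M_n|\rho_{A,E}^{\otimes n})=\sup_{1<\alpha<2}\frac{\alpha-1}{\alpha}\Big(H^\uparrow_{\alpha,\frac32\alpha-1}(A|E)-R\Big).$$

With $z=\alpha$ instead, the right side is the exponent of Dupuis [3], which is exact for uniformly random hash functions [6].

We first give a single-shot estimate. Let $\rho=\sum_{\nu>0}\nu P_\nu$ and $\tau=\sum_\mu\mu E_\mu>0$ be spectral decompositions. Let $v$ be the number of pairs $(\mu,\nu)$, and put $h:=1+\log\dim\mathcal H$. For each triple $(\mu,\nu,k)$ such that the $k$th largest singular value $y$ of $E_\mu P_\nu$ is nonzero, define

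$$a:=\nu ky,\qquad b:=\nu y^2\sqrt{\mathsf Mk/\mu}.$$

These numbers measure the costs of removing and of keeping that component. For $0<s<1$ and $q:=2(1+s)/(2-s)$, define

$$K:=\inf_{\rho'}\Big\{\|\rho-\rho'\|_1+\sqrt{\mathsf M\,C_2(\rho'\|\tau)}\Big\},\qquad \Psi_s(\rho\|\tau):=\Big\|\tau^{-\frac s{2(1+s)}}\rho^{\frac1{1+s}}\Big\|_q^{1+s}.$$

**Lemma 7.** *With maxima taken over the triples,*

$$\tfrac18\max\min\{a,b\}\le K\le3v^2h\max\min\{a,b\},\tag{6}$$

$$\max a^{1-s}b^s\le\mathsf M^{s/2}\Psi_s(\rho\|\tau)\le(vh)^2\max a^{1-s}b^s.\tag{7}$$

Lemma 7 is shown in Appendix B.

*Proof of Theorem 6.* Put $\alpha=2/(2-s)$, so that $z=3\alpha/2-1=q/2$. Then

$$\Lambda(s):=\frac{sR}2+\inf_{\sigma_E}\log\Psi_s(\rho_{A,E}\|I_A\otimes\sigma_E)=\frac{\alpha-1}{\alpha}\big(R-H^\uparrow_{\alpha,z}(A|E)\big).$$

We use three known facts.

1. $H^\uparrow_{\alpha,z}$ is additive on tensor products when $\alpha>1$ and $\alpha-1\le z\le\alpha\le2z$ [20, Theorem 4.1]. Our parameters satisfy these conditions.
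2. There are invertible states $\eta_n$ on $\mathcal H_E^{\otimes n}$, with polynomially many distinct eigenvalues, such that every permutation invariant state is at most $\operatorname{poly}(n)\,\eta_n$ [21, Lemma 1].
3. $C_2$ is jointly convex [22].

By fact 3, the pair $(\rho',\sigma_{E^n})$ in $\Delta_{d,2}$ can be averaged over permutations. Both $C_2$ and $\Psi_s$ are decreasing in $\tau$, by operator monotonicity. Hence, by fact 2, $\Delta_{d,2}(\mathsf M_n|\rho_{A,E}^{\otimes n})$ agrees up to a polynomial factor with the value $K_n$ of $K$ for $(\rho_{A,E}^{\otimes n},I\otimes\eta_n,\mathsf M_n)$.

For these data, $v$ and $h$ are polynomially bounded. Facts 1 and 2, together with (7), give

$$\Lambda_n(s):=\frac1n\log\max a^{1-s}b^s\to\Lambda(s).$$

Since $\min\{a,b\}\le a^{1-s}b^s$, inequality (6) yields $\limsup\frac1n\log K_n\le\inf\Lambda$.

For the converse, note that $\Lambda$ is convex, as a limit of convex functions. Since $\rho_E>0$, the quantity $\Psi_s$ diverges as $\sigma_E$ becomes singular. So the infimum is attained at an invertible $\sigma_E$, for which $\Psi_s$ is smooth in $s$. Thus $\Lambda$ is touched from above by a smooth function at each point of $(0,1)$. Being convex, it is continuously differentiable.

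Fix $s$ and choose a triple attaining $\Lambda_n(s)$. Its slope $\frac1n\log(b/a)$ is a subgradient of $\Lambda_n$ at $s$, and so converges to $\Lambda'(s)$. By (6),

$$\liminf_{n\to\infty}\frac1n\log K_n\ge\Lambda(s)+\min\{-s\Lambda'(s),\,(1-s)\Lambda'(s)\}.$$

If $\Lambda'$ has a zero, choose that point. Otherwise, let $s\to0$ when $\Lambda'>0$, and let $s\to1$ when $\Lambda'<0$. The last term then tends to zero because $\Lambda'$ is monotone. Therefore $\liminf\frac1n\log K_n\ge\inf\Lambda$. ∎

## VI. Application to generalized Pauli channel

### A. General case

We use the source of [1, Section VIII]. Let $P_{X,Z}$ have full support on $\mathbb F_p^2$. Alice's variable $j\in\mathbb F_p$ is uniform, and Eve holds

$$\rho_{E|j}=\sum_lP_Z(l)|\psi_{j,l}\rangle\langle\psi_{j,l}|,\qquad|\psi_{j,l}\rangle:=\sum_ke^{2\pi ijk/p}\sqrt{P_{X|Z}(k|l)}\,|k,l\rangle.$$

The state $\rho_E$ is diagonal with entries $P_{X,Z}(k,l)$. Both $\rho_{A,E}$ and $L$ are block diagonal in $(j,l)$, and $\rho_{A,E}$ has rank one in each block. Hence every oscillator with $V_m>0$ has $\kappa_m=1$. With $U:=-\log P_{X|Z}(X|Z)$,

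$$V_0=\operatorname{Var}\big(\mathrm E[U|Z]\big),\qquad V_{\rm q}:=\sum_{m\in J}V_m=\mathrm E\big[\operatorname{Var}(U|Z)\big],\qquad W=V_0+2V_{\rm q}.$$

Assume $V_{\rm q}>0$ and remove the unused oscillators. For fixed $u_0$, the state $\Phi$ is then given by a vector $\sqrt{1-c}\,e_1+\sqrt c\,e_2$. Here $e_1$ and $e_2$ are unit vectors in the range and the kernel of $\Pi_x$, and $c=Q\big((x-\sqrt{V_0}u_0)/\sqrt{V_{\rm q}}\big)$.

Compression to their span reduces the minimization to $\Theta=t|e_1\rangle\langle e_1|$, for which

$$\|\Phi-\Theta\|_1=\sqrt{(1-2c-t)^2+4c(1-c)}.$$

The best choice is $t=\max\{1-2c,0\}$. Therefore

$$F_1(x)=\int g\Big(Q\Big(\frac{x-\sqrt{V_0}\,u_0}{\sqrt{V_{\rm q}}}\Big)\Big)\gamma(du_0),\qquad g(c):=\begin{cases}2\sqrt{c(1-c)}&c\le1/2,\\1&c\ge1/2.\end{cases}$$

### B. Independent case

Let $X$ and $Z$ be independent, with $P_X$ nonuniform. Then $V_0=0$. For $x\ge0$ and $c=Q(x/\sqrt V)$, the bound $\Delta_{d,2}$ tends to $4\sqrt{c(1-c)}$, whereas the optimal leakage tends to $2c$.

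For the exponent, we discard the independent register $Z$, so that Eve holds pure states $\psi_j$. Put $u:=(\alpha-1)/z\in(0,1]$. The trace in the definition of $H^\uparrow_{\alpha,z}$ is

$$p^{-\alpha}\sum_j\langle\psi_j|\sigma_E^{-u}|\psi_j\rangle^z.$$

It is convex in $\sigma_E$, because $1/\langle\psi_j|\sigma_E^{-u}|\psi_j\rangle=\max\{t:t|\psi_j\rangle\langle\psi_j|\le\sigma_E^u\}$ is concave. Averaging over the phase shifts thus allows us to take $\sigma_E$ diagonal. Hölder's inequality then gives $H^\uparrow_{\alpha,z}=\log p-H_{1/(1+u)}(P_X)$, where $H_r$ is the Rényi entropy of order $r$.

Each exponent in Table I has the form $\max_{0\le s\le1}\frac s2\big(\log p-R-H_{r(s)}(P_X)\big)$.

**Table I. Exponents in the independent case.**

| Method | Order $r(s)$ |
|---|---|
| Approximate smoothing [1] | $1/(1+s)$ |
| Rigorous smoothing (Theorem 6) | $(1+s)/(1+2s)$ |
| Uniformly random hashing [3], [6] | $2/(2+s)$ |

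Section VIII-B of [1] states that, for $p=2$, the first row is the exact exponent of $\Delta_{d,2}$. However, $(1+s)/(1+2s)>1/(1+s)$ for $s>0$. So the exact exponent is strictly larger whenever $R<\log p-H(P_X)$. This correction does not affect the security bounds of [1].

## VII. Conclusion

For finite-dimensional i.i.d. sources, we have determined the exponent of the rigorous smoothing of Rényi entropy of order 2 and, when $V>0$, its second order limit. For classical $A$ and $V>0$, the method is second order optimal exactly when $\rho_{A,E}$ commutes with $\rho_E$. Otherwise, for small leakage $\epsilon$, the coefficient of $\sqrt n$ behaves as $\sqrt{2W\log(1/\epsilon)}$ instead of $\sqrt{2V\log(1/\epsilon)}$.

We have not found a closed form for (2) when mixed oscillators contribute. Our proof also gives no rate of convergence in Theorem 1.

## Appendix A: Proof of Lemma 4

**(a)** The exponential vectors $e(v):=\bigoplus_kv^{\otimes k}/\sqrt{k!}$, $v\in\mathfrak h$, span a dense subspace of $\mathcal F$. The $k$-particle component of $(\psi+v/\sqrt n)^{\otimes n}$ is $\binom nk^{1/2}n^{-k/2}v^{\otimes k}$. By dominated convergence,

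$$\big((1+c_n/n)\psi+v_n/\sqrt n\big)^{\otimes n}\to e^c\,e(v)\qquad\text{if }c_n\to c\text{ and }v_n\to v\text{ in }\mathfrak h.\tag{8}$$

We may assume $\langle\psi,X\psi\rangle=0$. Expanding $e^{iX/\sqrt n}(\psi+v/\sqrt n)$ and applying (8), we obtain

$$e^{iX^{(n)}}(\psi+v/\sqrt n)^{\otimes n}\to e^{i\langle v_X,v\rangle-\|v_X\|^2/2}\,e(v+iv_X)=e^{i\phi(v_X)}e(v).$$

The operators are contractions, so they converge strongly. The same holds for $tX$ with any real $t$. Fourier integrals and uniform approximation extend the convergence to $f\in C_c(\mathbb R)$.

From the right, $\mathsf R_n$ acts as $(\log\rho)^{(n)}$, and $\psi\log\rho=(\log\rho)\psi$. From the left, $e^{it\mathsf R_n}$ has the additional factor $U_n^{\otimes n}$, where $U_n=e^{-itP_0(\log n)/\sqrt n}$. Since $U_n\psi=\psi$ and $U_n\to1$, this factor tends strongly to $1$ by (8).

**(b)** Araki's theorem [16] states that, for a real subspace $K\subset\mathfrak h$, the commutant of $\{e^{i\phi(v)}:v\in K\}$ is generated by $\{e^{i\phi(v')}:v'\in K'\}$. Here

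$$K':=\{v':\operatorname{Im}\langle v,v'\rangle=0\text{ for all }v\in K\}.$$

Let $K_{\rm l}$ and $K_{\rm r}$ be the real spaces of vectors $v_X$ for Hermitian matrices acting from the left and from the right. The two actions commute, so $K_{\rm l}\subset K_{\rm r}'$. With $d=\dim\mathcal H$ and $r=\operatorname{rank}\rho$, the real dimensions are

$$\dim K_{\rm l}=2dr-r^2-1,\qquad\dim K_{\rm r}=r^2-1,\qquad\dim\mathfrak h=2dr-2.$$

Hence $K_{\rm l}=K'_{\rm r}$.

A matrix acting from the left commutes with $e^{iX^{(n)}}$ for every right action $X$. These unitaries and their adjoints converge strongly by (a). So every weak limit point commutes with $e^{i\phi(v)}$ for all $v\in K_{\rm r}$, and it belongs to $\mathcal M$ by Araki's theorem.

**(c)** Decompose a Hermitian matrix into its part commuting with $\rho$ and its parts with entries $(j,k),(k,j)$ for $m=(j,k)\in J$. This gives $K_{\rm l}=K_0\oplus\bigoplus_{m\in J}K_m$, and the complex spans of the summands are mutually orthogonal. Hence $\mathcal M$ and $\omega$ factorize accordingly.

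The inner product is real on $K_0$. So $K_0$ gives the commutative algebra of finitely many independent normal variables, and the corresponding part of $\mathsf R-\mathsf S=\phi(L\psi)$ has variance $V_0$.

For $m=(j,k)$, write $\langle j|L|k\rangle=c\,|\langle j|L|k\rangle|$ with $|c|=1$, and put

$$X:=\frac{c|j\rangle\langle k|+\bar c|k\rangle\langle j|}{\sqrt{p_j+p_k}},\qquad X':=\frac{-ic|j\rangle\langle k|+i\bar c|k\rangle\langle j|}{\sqrt{p_j+p_k}}.$$

The unit vectors $X\psi$ and $X'\psi$ span $K_m$, and $\langle X\psi,X'\psi\rangle=i\kappa_m$. By the Stone–von Neumann theorem, the algebra of $K_m$ is isomorphic to $B(L^2(\mathbb R))$, with $\phi(X\psi)=u_m$ and $\phi(X'\psi)=-2i\kappa_m\,d/du_m$. The vacuum expectation of $e^{i\phi(sX\psi+tX'\psi)}$ is $e^{-(s^2+t^2)/2}$, which is the characteristic function of the state (1) with $\kappa=\kappa_m$. Finally, the corresponding part of $L$ is $\sqrt{V_m}\,X$. ∎

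## Appendix B: Proof of Lemma 7

*Upper bound in (6).* Put $\Xi:=\max\min\{a,b\}$. Split the singular value decomposition as $E_\mu P_\nu=A_{\mu\nu}+B_{\mu\nu}$, where $B_{\mu\nu}$ contains the terms with $a\le b$. Since $\sum_{k\le\dim\mathcal H}1/k\le h$,

$$\nu\|B_{\mu\nu}\|_1\le h\,\Xi,\qquad\nu\sqrt{\mathsf M/\mu}\,\|A_{\mu\nu}\|_4^2\le\sqrt h\,\Xi.$$

Put $A_\nu:=\sum_\mu A_{\mu\nu}$ and $B_\nu:=P_\nu-A_\nu$. The ranges of the $A_{\mu\nu}$ are orthogonal for distinct $\mu$, so $A_\nu^\dagger A_\nu\le P_\nu$. Thus $\rho':=\sum_\nu\nu A_\nu A_\nu^\dagger$ is a sub-state.

From $P_\nu-A_\nu A_\nu^\dagger=B_\nu P_\nu+A_\nu B_\nu^\dagger$, we obtain $\|\rho-\rho'\|_1\le2vh\,\Xi$. Also,

$$\sqrt{\mathsf M\,C_2(\rho'\|\tau)}\le\sqrt{\mathsf M}\sum_\nu\nu\Big(\sum_\mu\mu^{-1/4}\|A_{\mu\nu}\|_4\Big)^2\le v^2\sqrt h\,\Xi.$$

Adding the two estimates gives the upper bound.

*Lower bound in (6).* Fix a sub-state $\rho'$ and a triple $(\mu,\nu,k)$. Let $G$ be the spectral projection $\{\rho'\ge\nu/2\}$. The identity

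$$(1-G)(\rho-\rho')P_\nu=(\nu-\rho')(1-G)P_\nu$$

and the inequality $\frac\nu2G\le\rho'$ give

$$\frac\nu2\|(1-G)P_\nu\|_1\le\|\rho-\rho'\|_1,\qquad\frac{\nu}{2\sqrt\mu}\|E_\mu G\|_4^2\le\sqrt{C_2(\rho'\|\tau)}.$$

The sum of the $k$ largest singular values is a norm. Applying it to $E_\mu P_\nu=E_\mu(1-G)P_\nu+E_\mu GP_\nu$ yields

$$ky\le\|(1-G)P_\nu\|_1+k^{3/4}\|E_\mu G\|_4.$$

One of the two terms is at least $ky/2$. Hence $\|\rho-\rho'\|_1\ge a/4$ or $\sqrt{\mathsf M\,C_2(\rho'\|\tau)}\ge b/8$.

*Proof of (7).* We have

$$a^{1-s}b^s=\mathsf M^{s/2}\Big(\mu^{-\frac s{2(1+s)}}\nu^{\frac1{1+s}}k^{1/q}y\Big)^{1+s},\qquad \max_kk^{1/q}y\le\|E_\mu P_\nu\|_q\le h\max_kk^{1/q}y.$$

The matrix defining $\Psi_s$ consists of the $v$ blocks $\mu^{-\frac s{2(1+s)}}\nu^{\frac1{1+s}}E_\mu P_\nu$. Its $q$-norm lies between the largest block norm and $v$ times that value. Since $1+s\le2$, inequality (7) follows. ∎
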